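# Targeted Selection of the Causal Dose–Response Curve without Positivity: A Minimax Optimal Oracle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Díaz and van der Laan proposed choosing among estimators of the causal dose–response curve by means of a substitution estimator of their risk. Their oracle inequality requires bounded inverse probability weights, and its remainder is of first order in the error of the treatment mechanism. We construct a sequentially targeted substitution estimator that serves all the candidates at once and has no trimming level to choose. Its oracle inequality holds for every treatment density, has leading constant one, and has a doubly robust remainder given by two moduli of continuity. For every treatment density, and for libraries of size at least $\log n$, this remainder is the minimax regret up to a universal constant, provided that the initial outcome regression is not too accurate. A second lower bound, valid for each individual library, has the same form as the bound for our selector. We also give an example in which the selector is polynomially more accurate than every augmented inverse probability weighted selector whose weights are common to the candidates and do not depend on the outcomes.

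**Keywords:** causal inference, dose–response curve, TMLE, positivity, oracle inequality, minimax regret

## 1 Introduction

The causal dose–response curve (CDRC) gives the mean outcome that would be observed at each level of a continuous exposure. Its form is seldom known, so it is natural to fit $K$ candidate estimators and let the data choose among them. The risk of a candidate involves counterfactual outcomes. To estimate it one needs estimates of the outcome regression $\bar Q_0$ and of the treatment density $g_0$.

van der Laan and Dudoit [1] and Wang et al. [2] used the augmented inverse probability of treatment weighted (A-IPTW) estimator of the risk. Díaz and van der Laan [3] introduced a cross-validated targeted minimum loss–based estimator (CV-TMLE), arguing that a substitution estimator should better withstand violations of positivity. Their main result [3, Theorem 2] assumes that the true and the estimated inverse weights are bounded. It bounds the root risk of the selected candidate by a factor larger than one times that of the oracle, plus a remainder of order

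$$\sqrt{\frac{\log(nK)}{n}}+\sqrt{\|\hat g-g_0\|\frac{\log(nK)}{\sqrt n}}+\text{products of the errors in }g_0\text{ and }\bar Q_0. \tag{1}$$

The second term remains even when $\bar Q_0$ is known. Moreover, the theorem does not cover the violations of positivity that motivated the estimator.

Later work obtained second order remainders for learners based on the A-IPTW loss [4–6]. The closest result is that of Lan and Syrgkanis [7] for binary treatments. Their aggregate has leading constant one, and its remainder is $\log K/n$ plus a squared product bias. It requires bounded pseudo-outcomes, and its constants grow with the bound. van der Laan, Carone and Luedtke [8] built a single plug-in estimator of a whole risk function, for discrete treatments under strict overlap. Kim and Wang [9] select a ridge penalty for the CDRC, assuming a correct kernel model for $\bar Q_0$ and a bounded density ratio.

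Weak overlap has mostly been studied for a single linear functional. Clipped estimators are analyzed in [10–12]. Mou et al. [13] express the difficulty of the problem through a modulus of continuity, in the manner of Donoho and Liu [14]. Under strict overlap, product remainders are known to be unavoidable when nothing is known about the initial estimators except their accuracy [15, 16].

The main contribution of this article is an oracle inequality that needs no condition on $g_0$, on the initial estimators, or on the rates at which they converge. It has four features.

1. It removes the second term of (1) and has leading constant one. In the basic case, the supremum of the inverse weights is replaced by the supremum of their average over the covariates.
2. It stays informative when the weights are unbounded or not integrable. The procedure adapts to the degree of overlap and to the size of the nuisance errors in all $L_p$ norms, $p\ge2$.
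3. Its remainder is minimax optimal for each treatment density, under the conditions of Corollary 2. There is also a lower bound for each individual library.
4. It is attained by a substitution estimator. In an explicit example, reweighting the A-IPTW selector cannot match it (Proposition 2).

Several tools are borrowed. The targeting step is an instance of the defensive forecasting of Vovk, Takemura and Shafer [17]. Batch versions of that method appear in [18], and second order bounds related to our Lemma 1 appear in [19]. The idea that one regression with small residual correlations can serve many reweighted targets is due to Kim et al. [20], and the use of several nuisance models at once follows Han and Wang [21]. The aggregation rule is Q-aggregation [22, 23]. The lower bounds use oscillating perturbations as in [15, 16, 24, 25], and a local comparison in the spirit of Cai and Low [26].

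In Section 2 we define the risk and its estimator. Section 3 bounds the error of the estimated risk differences, and Section 4 presents the oracle inequality. Section 5 contains the lower bounds and the comparison with A-IPTW. Section 6 discusses limitations. The proofs are in the appendices.

## 2 Definition and estimation of the risk

We observe $n$ independent copies of $O=(W,A,Y)\sim P_0$. The covariates $W$ have law $Q_W$. The exposure $A$ is real, with conditional density $g_0(a\mid w)$ with respect to Lebesgue measure $\mu$. The counterfactuals $Y_a$ lie in $[0,1]$, and $Y=Y_A$. Put $\bar Q_0(a,w)=E(Y_a\mid W=w)$. We make the randomization assumption, so that $E(Y\mid A,W)=\bar Q_0(A,W)$. We make no positivity assumption, and $g_0$ may vanish.

For a subvector $Z$ of $W$, possibly empty, the CDRC is $\psi_0(a,Z)=E(Y_a\mid Z)$. Let $h(a,z)\geq0$ be a given weight with $\int h(a,z)\,d\mu(a)=1$ for every $z$. Define

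$$d\nu(a,w)=h(a,z)\,d\mu(a)\,dQ_W(w),\qquad \Pi v(a,z)=E\{v(a,W)\mid Z=z\}.$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\nu)$, and $\|\cdot\|_{p,0}$ for the norm of $L_p(P_0)$. The operator $\Pi$ is the orthogonal projection in $L_2(\nu)$ onto functions of $(a,z)$, and $\psi_0=\Pi\bar Q_0$. As in [3], candidates are ranked by the pseudo-risk

$$R_0(\psi)=\|\psi\|^2-2\langle\psi,\bar Q_0\rangle=\|\psi-\psi_0\|^2-\|\psi_0\|^2 .$$

### 2.1 Cross-validated risk

Split the sample into $m$ validation folds of size $N=n/m$, and let $E_S$ denote the average over the folds. For a given fold, the remaining observations have empirical distribution $\mathbb P_T$. They are used to fit:

- candidate curves $\psi_k=\hat\Psi_k(\mathbb P_T)$, $k=1,\dots,K$, with values in $[0,1]$, where $K\ge2$;
- outcome regressions $\hat Q_1,\dots,\hat Q_J$, with values in $[0,1]$;
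- estimates $\hat g_1,\dots,\hat g_J$ of $g_0$, which may be any positive functions.

The usual case is $J=1$. We allow $m=1$ when all of these functions are fixed in advance. The conditional risk and the oracle selector are

$$\hat R_0(\hat\Psi,\psi_0)=E_S\|\hat\Psi(\mathbb P_T)-\psi_0\|^2,\qquad \tilde k=\arg\min_k\hat R_0(\hat\Psi_k,\psi_0).$$

The regret of $\hat\Psi$ is $\mathcal E(\hat\Psi)=\hat R_0(\hat\Psi,\psi_0)-\hat R_0(\hat\Psi_{\tilde k},\psi_0)$.

### 2.2 Sequentially targeted estimator of the risk

Fix a fold and label its observations $O_1,\dots,O_N$. Let

$$\operatorname{clip}(y)=\max\{-1,\min(y,1)\},\qquad \operatorname{soft}_\lambda(y)=\operatorname{sign}(y)(|y|-\lambda)_+,\qquad \ell=\lceil\log_2(8N)\rceil.$$

We use a list $\mathcal F$ of functions $f(a,w,\eta)$, where $\eta\in[0,1]$ stands for a predicted outcome. They are of two kinds:

$$f=\kappa\operatorname{clip}\left\{\frac{(\psi_j-\psi_k)\,h}{\tau\,\hat g_i}\right\}\qquad\text{and}\qquad f=\tfrac14\operatorname{soft}_\lambda(\hat Q_i-\eta). \tag{2}$$

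Here $(j,k)$ ranges over ordered pairs with $j\ne k$, $i\le J$, $\kappa,\lambda\in\{2^{-1},\dots,2^{-\ell}\}$, and $\tau\in\{2^{-\ell},\dots,2^{\ell}\}$. The first kind are clipped clever covariates for differences of risks. The second kind pull the prediction toward an initial regression.

Counted with repetitions, $\mathcal F$ has $M\le3JK^2\ell^2$ elements. Each satisfies $|f|\le1/2$ and is continuous and non-increasing in $\eta$.

Start with $L_0(f)=1$. For $t=1,\dots,N$, define

$$\Phi_t(a,w,\eta)=\sum_{f\in\mathcal F}L_{t-1}(f)f(a,w,\eta),\qquad \bar Q_t(a,w)=\min\{\eta\in[0,1]:\Phi_t(a,w,\eta)\le0\},$$

with $\bar Q_t(a,w)=1$ if the set is empty. Then write $f_t(a,w)=f\{a,w,\bar Q_t(a,w)\}$ and update

$$L_t(f)=L_{t-1}(f)\left[1+f_t(A_t,W_t)\{Y_t-\bar Q_t(A_t,W_t)\}\right].$$

The function $\bar Q_t$ depends only on the training sample and on $O_1,\dots,O_{t-1}$. Each of its values can be found by bisection.

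The product $L_t(f)$ is the likelihood ratio of a fluctuation with score $f_t(Y-\bar Q_t)$. A standard TMLE ensures that one such fluctuation cannot increase the likelihood. The rule above ensures that none of the $M$ fluctuations increases the log-likelihood by more than $\log M$.

The estimate of $R_0(\psi)$ in this fold is

$$\hat R_S(\psi)=\frac1N\sum_{t=1}^N\int\left\{\psi(a,Z_t)^2-2\psi(a,Z_t)\bar Q_t(a,W_t)\right\}h(a,Z_t)\,d\mu(a). \tag{3}$$

This is a substitution estimator. It is the pseudo-risk under the empirical distribution of $W$ and the regression that equals $\bar Q_t(a,W_t)$ at $(a,W_t)$, averaged over ties in $W_t$. That regression lies in $[0,1]$ and is the same for all $\psi$. For later use, put $\bar Q^*=N^{-1}\sum_t\bar Q_t$.

### 2.3 Selector and aggregate

Let $\hat R(\hat\Psi)=E_S\hat R_S\{\hat\Psi(\mathbb P_T)\}$. For $\theta$ in the probability simplex, let $\hat\Psi_\theta=\sum_k\theta_k\hat\Psi_k$. The selector and the aggregation weights are

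$$\hat k=\arg\min_k\hat R(\hat\Psi_k),\qquad \hat\theta=\arg\min_\theta\Big\{\tfrac12\hat R(\hat\Psi_\theta)+\tfrac12\sum_k\theta_k\hat R(\hat\Psi_k)\Big\}.$$

The second problem is a convex quadratic program.

## 3 Accuracy of the estimated risk differences

Let $\mathcal B_p(s)$ be the set of measurable functions $v(a,w)$ with $|v|\le1$ everywhere and $\|v\|_{p,0}\le s$. For a function $d$ of $(a,z)$, define the moduli

$$\omega(d,s)=\sup_{v\in\mathcal B_2(s)}\langle d,v\rangle,\qquad \omega_{p,q}(d,\epsilon,\delta)=\sup_{u\in\mathcal B_p(\epsilon),\,v\in\mathcal B_q(\delta)}\langle d,uv\rangle .$$

Their versions that do not depend on $d$ are

$$\Omega(s)=\sup_{v\in\mathcal B_2(s)}\|\Pi v\|,\qquad \Omega_{p,q}(\epsilon,\delta)=\sup_{u\in\mathcal B_p(\epsilon),\,v\in\mathcal B_q(\delta)}\|\Pi(uv)\| .$$

We have $\omega\le\|d\|\Omega$, $\omega_{p,q}\le\|d\|\Omega_{p,q}$, and $\Omega(s)\ge\min(s,1)$. Since $\mathcal B_p(cs)\subset c\,\mathcal B_p(s)$ for $c\ge1$, multiplying a radius by $c$ multiplies a modulus by at most $c$.

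In each fold, the errors of the initial estimators are

$$\epsilon_p=\min_{i\le J}\big\|\min\{1,|g_0/\hat g_i-1|\}\big\|_{p,0},\qquad \delta_q=\min_{i\le J}\|\hat Q_i-\bar Q_0\|_{q,0}.$$

For $\alpha\in(0,1]$ let

$$s_\alpha^2=\frac{\log(2mM^2/\alpha)}{N},\qquad \Gamma(d)=\omega(d,s_\alpha)+\omega_{p,q}(d,\epsilon_p,\delta_q).$$

For fixed $m$ and $J$, $s_1^2$ is of order $\log(K\log n)/n$. Throughout, $C$ is a universal constant unless stated otherwise.

**Theorem 1 (Risk differences).** *With probability at least $1-\alpha$, the following holds in every fold, for all $j,k$ and all $p,q\in[2,\infty]$. With $d=\psi_j-\psi_k$,*

$$\left|(\hat R_S-R_0)(\psi_j)-(\hat R_S-R_0)(\psi_k)\right|\le C\{\Gamma(d)+s_\alpha^2\}, \tag{4}$$

*and $\|\bar Q^*-\bar Q_0\|_{2,0}\le C(\delta_2+s_\alpha)$.*

*If $g_0\le\Lambda\hat g_i$ for some $i$ and some $\Lambda\ge1$, then (4) also holds with $\omega_{p,q}$ replaced by*

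$$\big\langle|d|,\ |g_0/\hat g_i-1|\,|\bar Q^*-\bar Q_0|\big\rangle$$

*and with $C$ depending only on $\Lambda$.*

The proof is given in Appendix A.

### 3.1 Discussion of the terms in Theorem 1

1. The term $\omega(d,s_\alpha)$ measures how far a risk difference can move under a change in $\bar Q_0$ that the sample can barely detect. If the Riesz representer $dh/g_0$ is square integrable, it is at most $s_\alpha\|dh/g_0\|_{2,0}$. It is finite in all cases.

2. The term $\omega_{p,q}$ is the doubly robust bias. If $g_0>0$ wherever $h>0$, it vanishes when either $\epsilon_p$ or $\delta_q$ is zero.

3. The relative error of $\hat g_i$ is truncated at one. An estimate that is far too small on a rare set is therefore charged only for the probability of that set. In particular, $\epsilon_2^2\le12\int(\sqrt{\hat g_i}-\sqrt{g_0})^2\,d\mu\,dQ_W$, so Hellinger accuracy is enough.

4. The proof uses a different clipping level for each pair of candidates, and these levels depend on unknown quantities. The estimator does not have to find them, because it approximately solves the score equations for all levels at once.

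## 4 Oracle inequality and asymptotic optimality

Define

$$\Gamma_k=E_S\Gamma(\psi_k-\psi_{\tilde k}),\qquad \mathrm{Rem}_\alpha=\Omega(s_\alpha)^2+E_S\,\Omega_{p,q}(\epsilon_p,\delta_q)^2 .$$

**Theorem 2 (Oracle inequality).** *For every $P_0$ and all initial estimators, with probability at least $1-\alpha$ and simultaneously for all $p,q\in[2,\infty]$,*

$$\mathcal E(\hat\Psi_{\hat k})\le\max_k\{C\Gamma_k-\mathcal E(\hat\Psi_k)\}+Cs_\alpha^2, \tag{5}$$

$$\sqrt{\hat R_0(\hat\Psi_{\hat k},\psi_0)}\le\sqrt{\hat R_0(\hat\Psi_{\tilde k},\psi_0)}+C\sqrt{\mathrm{Rem}_\alpha}, \tag{6}$$

$$\hat R_0(\hat\Psi_{\hat\theta},\psi_0)\le\hat R_0(\hat\Psi_{\tilde k},\psi_0)+C\,\mathrm{Rem}_\alpha . \tag{7}$$

*If $g_0\le\Lambda\hat g_i$ in every fold, then (6) and (7) also hold with $\Omega_{p,q}$ replaced by*

$$\big\|\Pi\{|g_0/\hat g_i-1|\,|\bar Q^*-\bar Q_0|\}\big\| \tag{8}$$

*and with $C$ depending only on $\Lambda$.*

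The proof is given in Appendix B. In (5), a candidate contributes only if its regret is comparable to the difficulty of telling it apart from the oracle's choice.

**Corollary 1 (Asymptotic optimality).** *Fix $p$ and $q$, and let $\mathrm{Rem}_1$ denote the remainder at $\alpha=1$. Then*

$$\sqrt{E\hat R_0(\hat\Psi_{\hat k},\psi_0)}\le\sqrt{E\hat R_0(\hat\Psi_{\tilde k},\psi_0)}+C\sqrt{E\,\mathrm{Rem}_1},\qquad E\,\mathcal E(\hat\Psi_{\hat\theta})\le C\,E\,\mathrm{Rem}_1 .$$

*In particular, if $E\,\mathrm{Rem}_1=o\{E\hat R_0(\hat\Psi_{\tilde k},\psi_0)\}$, then*

$$\frac{E\hat R_0(\hat\Psi_{\hat k},\psi_0)}{E\hat R_0(\hat\Psi_{\tilde k},\psi_0)}\to1.$$

*The same statements hold with the remainder (8) if $g_0\le\Lambda\hat g_i$ almost surely.*

The next result gives the order of the remainder in some common situations. Let $r_0=h/g_0$, with $r_0=0$ where $h=0$ and $r_0=\infty$ where $h>0=g_0$. Essential suprema refer to $\nu$.

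**Proposition 1.** *We always have $\Omega_{p,q}(\epsilon,\delta)\le\Omega\{\min(\epsilon,\delta)\}$. If $1/p+1/q\le1/2$, then $\Omega_{p,q}(\epsilon,\delta)\le\Omega(\epsilon\delta)$. Moreover:*

1. *If $\sigma^2=\operatorname{ess\,sup}\Pi r_0<\infty$, then $\Omega(s)^2\le\sigma^2s^2$.*
2. *If $\nu(r_0>y)\le cy^{-\gamma}$ for all $y>0$ and some $\gamma>0$, then $\Omega(s)^2=O\{s^{2\gamma/(1+\gamma)}\}$.*
3. *If $\operatorname{ess\,sup}\Pi 1\{r_0>y\}\le cy^{-\gamma}$ for all $y>0$ and some $\gamma\in(0,1)$, then $\Omega(s)^2=O\{s^{4\gamma/(1+\gamma)}\}$.*
4. *If $\nu(r_0=\infty)=0$, then $\Omega(s)\to0$ as $s\to0$.*

Case 1 contains the setting of [3]. For fixed $m$ and $J$, and $1/p+1/q\le1/2$, it gives a remainder of order

$$\sigma^2\left\{\frac{\log(K\log n)}{n}+E\,\epsilon_p^2\delta_q^2\right\}.$$

Suppose, for example, that the oracle risk has order $n^{-4/5}$ and that $K$ is polynomial in $n$. Corollary 1 of [3] then requires $E\|\hat g-g_0\|=o(n^{-3/10}/\log n)$, however good the outcome regression is. Here it suffices that $E\,\epsilon_p^2\delta_q^2=o(n^{-4/5})$.

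The expression (8) is the counterpart of the last term in [3, Theorem 2], with the product averaged over $W$ before the norm is taken. When $r_0$ is bounded, Theorem 1 and the Cauchy–Schwarz inequality bound it by a multiple of

$$\operatorname{ess\,sup}\{\Pi(g_0/\hat g_i-1)^2\}^{1/2}\,(\delta_2+s_\alpha).$$

This covers errors that are controlled in mean square uniformly over doses, as in [4].

Cases 2 to 4 allow unbounded weights, which are excluded in [3] and [7]. In case 4, for fixed $P_0$, the remainder tends to zero whenever $s_1\to0$ and either nuisance parameter is estimated consistently.

## 5 Lower bounds and comparison with A-IPTW

In this section the candidates and the initial estimators are fixed functions, $m=J=1$, and $Y$ is binary. The regret of a curve $\psi$ under the regression $\bar Q$ is

$$\mathcal E_{\bar Q}(\psi)=\|\psi-\Pi\bar Q\|^2-\min_k\|\psi_k-\Pi\bar Q\|^2 .$$

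Fix any $Q_W$, any $g_0$, and any $\bar Q_0$ with values in $[1/4,3/4]$. For $p,q\in[2,\infty]$, let $\mathcal N$ be the set of models $(Q_W,g,\bar Q)$ such that

$$g=g_0(1+u),\qquad |u|\le1/2,\qquad\|u\|_{p,0}\le\epsilon,\qquad\|\bar Q-\bar Q_0\|_{q,0}\le\delta .$$

Thus $\mathcal N$ consists of models for which $g_0$ and $\bar Q_0$ are initial estimates with accuracies $\epsilon$ and $\delta$. Norms and moduli are computed at the center of $\mathcal N$. The procedures in the next theorem may use complete knowledge of $\mathcal N$.

**Theorem 3 (Lower bounds).**

1. *Let $\delta\ge n^{-1/q}$. Take any library, let $\tilde k$ be the oracle under $\bar Q_0$, and put $d_k=\psi_k-\psi_{\tilde k}$. Every selector $\check k$ satisfies*

$$\sup_{\mathcal N}E\,\mathcal E_{\bar Q}(\psi_{\check k})\ge\frac15\max_k\left[\frac{\omega(d_k,n^{-1/2})+\omega_{p,q}(d_k,\epsilon,\delta)}{16}-\mathcal E_{\bar Q_0}(\psi_k)\right].$$

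2. *Let $K\ge2$, $s^2=\log K/n$ and $\delta\ge s^{2/q}$. There is a library of $K$ curves for which every estimator $\check\psi$, whether or not it takes values in the library, satisfies*

$$\sup_{\mathcal N}E\,\mathcal E_{\bar Q}(\check\psi)\ge\frac1{600}\left\{\Omega(s)^2+\Omega_{p,q}(\epsilon,\delta)^2\right\}.$$

*Without the conditions on $\delta$, both statements hold with $\mathcal B_2(\cdot)\cap\mathcal B_q(\delta)$ in place of $\mathcal B_2(\cdot)$ in the definitions of $\omega$ and $\Omega$.*

The proof is given in Appendix C. The first part has the same form as (5), library by library. Apart from the additive term $Cs_\alpha^2$, the two bounds differ only in constants and in the radius, $n^{-1/2}$ against $s_\alpha$. That difference changes $\omega$ by at most a factor of order $\sqrt{\log(K\ell/\alpha)}$. In the worst case over libraries there is no logarithmic gap.

**Corollary 2 (Minimax regret).** *Let $K\ge\max(2,\log n)$ and $\delta\ge(\log K/n)^{1/q}$. Up to universal constants, which in particular do not depend on $g_0$,*

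$$\sup_{\psi_1,\dots,\psi_K}\ \inf_{\check\psi}\ \sup_{\mathcal N}E\,\mathcal E_{\bar Q}(\check\psi)\asymp\Omega\Big(\sqrt{\log K/n}\Big)^2+\Omega_{p,q}(\epsilon,\delta)^2 .$$

*The aggregate $\hat\Psi_{\hat\theta}$ attains this order without knowledge of $\epsilon$, $\delta$, $p$, $q$ or $Q_W$.*

For $q=2$, the condition on $\delta$ only says that the guaranteed accuracy of the initial regression is no better than $\sqrt{\log K/n}$.

We now turn to the suggestion in [3] that substitution helps under practical violations of positivity. An A-IPTW selector with weights $r_1,\dots,r_n$ minimizes

$$\frac1n\sum_{i=1}^n\left[\int(\psi^2-2\psi\hat Q)(a,W_i)\,h(a,Z_i)\,d\mu(a)-2r_i\,\psi(A_i,Z_i)\{Y_i-\hat Q(A_i,W_i)\}\right] \tag{9}$$

over the library. We allow the weights to be arbitrary functions of $g_0$, of the library, and of all the pairs $(A_i,W_i)$. This includes trimmed, normalized and balancing weights.

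**Proposition 2.** *For every large $n$ there are a known density with $h/g_0\le\sqrt n$, an initial regression, and a library of $2n+2$ curves with the following properties.*

1. *The selector $\hat k$ has expected regret at most $Cn^{-3/4}\sqrt{\log n}$ under every $\bar Q_0$.*
2. *Every selector of the form (9) has expected regret at least $n^{-1/2}/40$ under some $\bar Q_0$.*

The reason is that (9) must use the same weights in all comparisons. In the example, one comparison needs large weights to remove bias, while the others need small weights to control variance.

## 6 Discussion

One substitution estimator of the risk is enough to select or aggregate estimators of the CDRC at the optimal rate, whatever the degree of overlap. As in [3], the bounds concern the conditional risk of the fits from the training samples. By convexity, (6) and (7) also bound the risk of the average of these fits over the folds.

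The results have some limitations.

- They concern a new targeting step. We make no claim about the original CV-TMLE selector.
- For libraries with fewer than $\log n$ members, the grids in (2) cost a term $\log\log n$ that is absent from [7] and from our lower bound.
- Our bias is expressed through norms of the initial errors, or through the targeted regression. Under positivity, the exact A-IPTW bias can be smaller for special error patterns, for instance when the two initial errors have disjoint supports.
- The lower bounds assume that $\bar Q_0$ stays away from zero and one. Their sampling term matches the upper bound under the stated conditions on $\delta$, which are more restrictive for $q>2$.
- We have not optimized constants, studied the method by simulation, or proved that (3) is asymptotically linear.

## Appendix A

In this appendix we prove Theorem 1. We fix a fold, condition on its training sample, and write $s=s_\alpha$. Note that $s^2\ge1/N$. We may assume that $s\le1$, since otherwise the claims follow from boundedness.

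Let $E_{t-1}$ denote expectation given $O_1,\dots,O_{t-1}$. For a sequence of functions $\phi_t$, write $\bar P\phi_t=N^{-1}\sum_tP_0\phi_t$, where each $\phi_t$ is held fixed in the integral. Put $D=\bar Q^*-\bar Q_0$, so that $|D|\le1$.

**Lemma 1.** *With probability at least $1-M^2e^{-Ns^2}$, every $f\in\mathcal F$ satisfies*

$$\bar P\{f_t(\bar Q_0-\bar Q_t)\}\le2\bar Pf_t^2+s^2. \tag{10}$$

*Proof.* By continuity, the value of $\Phi_t$ at $\eta=\bar Q_t(a,w)$ is zero if $0<\eta<1$, non-positive if $\eta=0$, and non-negative if $\eta=1$. Its product with $y-\eta$ is therefore non-positive for every $y\in[0,1]$. It follows that $\sum_fL_t(f)$ does not increase with $t$, and so $L_N(f)\le M$ for each $f$.

Fix $f$, and let $\zeta_t=f_t(A_t,W_t)\{Y_t-\bar Q_t(A_t,W_t)\}$. Since $|\zeta_t|\le1/2$, we have $(1+\zeta_t)^{-1}\le1-\zeta_t+2\zeta_t^2$. Hence

$$E_{t-1}(1+\zeta_t)^{-1}\le e^{-x_t},\qquad\text{where } x_t=P_0\{f_t(\bar Q_0-\bar Q_t)\}-2P_0f_t^2 .$$

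Thus $L_t(f)^{-1}\exp(x_1+\dots+x_t)$ is a supermartingale that starts at one. Since $L_N(f)\le M$, we obtain $E\exp(\sum_tx_t)\le M$. Markov's inequality and a union bound over $f$ complete the proof. $\square$

The next lemma shows that, up to sampling noise, targeting preserves the accuracy of the initial regression in every $L_q$.

**Lemma 2.** *On the event of Lemma 1, for every $q\in[2,\infty]$ there are non-negative functions $v'\in\mathcal B_q(6\delta_q)$ and $v''\in\mathcal B_2(6s)$ such that $|D|\le v'+v''$.*

*Proof.* Let $\hat Q$ be an initial regression that attains $\delta_q$. Put

$$e_t=\hat Q-\bar Q_t,\qquad\Delta=\hat Q-\bar Q_0,\qquad G(\lambda)=P_0(|\Delta|-\lambda)_+^2 .$$

For $\lambda$ in the grid, let $\phi_t=(|e_t|-\lambda)_+$ and $\phi=(|\Delta|-\lambda)_+$. Then

$$\operatorname{soft}_\lambda(e_t)(\bar Q_0-\bar Q_t)=\operatorname{soft}_\lambda(e_t)(e_t-\Delta)\ge\phi_t(\phi_t-\phi).$$

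Applying (10) to the second kind of function in (2) gives $\bar P\phi_t^2\le2\bar P\phi_t\phi+8s^2$. Since $2\phi_t\phi\le\phi_t^2/2+2\phi^2$,

$$\bar P(|e_t|-\lambda)_+^2\le4G(\lambda)+16s^2. \tag{11}$$

This is trivially true for $\lambda=1$, which we add to the grid.

Let $\lambda_0$ be the smallest grid point with $G(\lambda_0)\le s^2$, and let $\lambda_*=2^{-\ell}\le s$. Define

$$a_t=\{\min(|e_t|,\lambda_0)-\lambda_*\}_+,\qquad b_t=(|e_t|-\lambda_0)_++\lambda_* .$$

Then $|e_t|\le a_t+b_t$. By (11), $(\bar Pb_t^2)^{1/2}\le(\sqrt{20}+1)s\le6s$.

Now take any real $\lambda\ge0$. If $\lambda+\lambda_*\ge\lambda_0$, then $(a_t-\lambda)_+=0$. Otherwise, let $\lambda'$ be the largest grid point not exceeding $\lambda+\lambda_*$. Then $\lambda/2\le\lambda'<\lambda_0$, so $G(\lambda')>s^2$, and (11) gives $\bar P(a_t-\lambda)_+^2\le20G(\lambda')$. In both cases,

$$\bar P(a_t-\lambda)_+^2\le20G(\lambda/2)=5P_0(2|\Delta|-\lambda)_+^2 .$$

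For $2<q<\infty$ and $y\ge0$, we have the identity

$$y^q=\tfrac12q(q-1)(q-2)\int_0^\infty(y-\lambda)_+^2\lambda^{q-3}\,d\lambda .$$

Integrating, or taking $\lambda=0$ when $q=2$, we obtain $\bar Pa_t^q\le5P_0(2|\Delta|)^q$.

Let $\bar a$ and $\bar b$ be the averages of $a_t$ and $b_t$ over $t$. Jensen's inequality gives $\|\bar a\|_{q,0}\le5\|\Delta\|_{q,0}$ and $\|\bar b\|_{2,0}\le6s$. The case $q=\infty$ follows by taking limits. The functions $v'=\min(1,|\Delta|+\bar a)$ and $v''=\min(1,\bar b)$ have the required properties. $\square$

**Lemma 3.** *On the event of Lemma 1, for all $p,q\in[2,\infty]$, every $d=\psi_j-\psi_k$ satisfies*

$$|\langle d,D\rangle|\le80\,\Gamma(d)+s^2.$$

*If $g_0\le\Lambda\hat g_i$ with $\Lambda\geq1$, then also*

$$|\langle d,D\rangle|\le(\Lambda^2+17)\,\omega(d,s)+\big\langle|d|,|g_0/\hat g_i-1||D|\big\rangle+s^2 .$$

*Proof.* Let $\hat g$ attain $\epsilon_p$, and put $\rho=g_0/\hat g$ and $u_0=\min(1,|\rho-1|)$. The sets $\mathcal B_p$ are closed under multiplication by functions bounded by one. Together with the scaling property of the moduli, this gives

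$$\langle|d|,uv\rangle\le6\Gamma(d)\quad\text{whenever } u\in\mathcal B_p(\epsilon_p)\cup\mathcal B_2(s)\text{ and } v\in\mathcal B_q(6\delta_q)\cup\mathcal B_2(6s). \tag{12}$$

*Choice of the clipping level.* Let $G_0=\{g_0=0\}$ and $G_1=\{\rho>2\}$. Put $H=dh/g_0$ off $G_0$ and $H=0$ on $G_0$. Then $P_0|H|\le1$, and for bounded $v$,

$$\langle d,v\rangle=P_0(Hv)+\langle d,v1_{G_0}\rangle .$$

Let $\pi=\max\{P_0(G_1),s^2\}$. The law of $(A,W)$ has no atoms. Hence there are a set $U\subset G_0^c$ with $P_0(U)=\pi$ and a number $\tau_0\ge0$ such that $|H|\ge\tau_0$ on $U$ and $|H|\le\tau_0$ off $U$. Markov's inequality gives $\tau_0\le1/\pi\le N$.

Since $u_0=1$ on $G_1$, the function $1_{U\cup G_0}$ belongs to $\mathcal B_p(\epsilon_p)\cup\mathcal B_2(s)$. Lemma 2 and (12) then give

$$\langle|d|,1_{U\cup G_0}|D|\rangle\le12\Gamma(d). \tag{13}$$

If $\tau_0<1/N$, then $|\langle d,D\rangle|\le12\Gamma(d)+s^2$ and the first claim holds. Otherwise, choose a grid point $\tau\in[\tau_0,2\tau_0)$ and set

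$$c=\operatorname{clip}(H/\tau),\qquad\hat c=\operatorname{clip}\{dh/(\tau\hat g)\}.$$

Off $G_0$ we have $\hat c=\operatorname{clip}(\rho H/\tau)$. The function $H-\tau c$ vanishes off $U$ and is bounded by $|H|$. Therefore

$$|\langle d,D\rangle|\le\langle|d|,1_{U\cup G_0}|D|\rangle+\tau P_0(|\hat c-c||D|)+\tau|P_0(\hat cD)|. \tag{14}$$

The first term is controlled by (13).

*The second term.* The function clip is odd, and it is concave and non-decreasing on $[0,\infty)$. Hence $|\hat c-c|\le|\rho-1||c|$ off $G_0$. Also $|\hat c-c|\le1$ there, because $c$ and $\hat c$ have the same sign. Thus, $P_0$-almost surely,

$$|\hat c-c|\le u_0|c|+1_{G_1}. \tag{15}$$

The part $u_0|c|$ contributes at most $\langle|d|,u_0|D|\rangle\le12\Gamma(d)$.

For the part $1_{G_1}$, let $v$ be $v'$ or $v''$, and put $\bar v=P_0(1_{G_1}v)/\pi\in[0,1]$. Since $P_0(G_1)\le\pi$, Hölder's inequality shows that $\|\bar v1_U\|_{q',0}\le\|v\|_{q',0}$ for every $q'\ge1$. By (12), applied to $1_U$ and $\bar v1_U$,

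$$\tau P_0(1_{G_1}v)\le2\tau_0\pi\bar v\le2\langle|d|,\bar v1_U\rangle\le12\Gamma(d).$$

Summing over $v'$ and $v''$, the second term of (14) is at most $36\Gamma(d)$ in total.

*The third term.* Let $\bar c=\|c\|_{2,0}$. Since $|c|\ge1/2$ on $U$, we have $\bar c\ge\sqrt\pi/2\ge s/2$. By (15),

$$\|\hat c\|_{2,0}\le2\bar c+\sqrt\pi\le4\bar c.$$

Choose a power of two $\kappa\in(s/(8\bar c),s/(4\bar c)]$. It lies between $s/8$ and $1/2$, so it is in the grid. Both $\kappa\hat c$ and $-\kappa\hat c$ belong to $\mathcal F$, and (10) yields

$$|P_0(\hat cD)|\le2\kappa\|\hat c\|_{2,0}^2+s^2/\kappa\le16s\bar c. \tag{16}$$

The function $sc/(2\bar c)$ belongs to $\mathcal B_2(s)$, and $Hc\ge\tau c^2$. Therefore $\omega(d,s)\ge\tau s\bar c/2$, and the third term of (14) is at most $32\,\omega(d,s)$. Adding the three bounds proves the first claim.

For the second claim, repeat the argument with $\hat g=\hat g_i$ and $\pi=s^2$. The left side of (13) is then at most $\omega(d,s)$, which also settles the case $\tau_0<1/N$. The second term of (14) is at most $\langle|d|,|\rho-1||D|\rangle$. Finally, $|\hat c|\le\Lambda|c|$ almost surely, so the right side of (16) becomes $(\Lambda^2/2+8)s\bar c$. The third term is thus at most $(\Lambda^2+16)\,\omega(d,s)$. $\square$

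**Proof of Theorem 1.** Let $\zeta_t$ be an adapted sequence with $|\zeta_t|\le b$ and $E_{t-1}\zeta_t^2\le\beta^2$, for constants $b$ and $\beta$. Use $e^y\le1+y+y^2$ for $|y|\le1$, and Chernoff's bound with parameter $\min(s/\beta,1/b)$. With probability at least $1-2e^{-Ns^2}$,

$$\Big|\frac1N\sum_t(\zeta_t-E_{t-1}\zeta_t)\Big|\le2s\beta+bs^2. \tag{17}$$

Fix $d=\psi_j-\psi_k$ and take

$$\zeta_t=\int\{d\,(\psi_j+\psi_k-2\bar Q_t)\}(a,W_t)\,h(a,Z_t)\,d\mu(a).$$

The average of the $\zeta_t$ is $\hat R_S(\psi_j)-\hat R_S(\psi_k)$. The average of the $E_{t-1}\zeta_t$ is $R_0(\psi_j)-R_0(\psi_k)-2\langle d,D\rangle$.

Let $\bar d(z)=\int|d(a,z)|h(a,z)\,d\mu(a)\le1$. Then (17) applies with $b=2$ and $\beta=2\|\bar d\|_{2,0}$. We also have

$$s\|\bar d\|_{2,0}\le\omega(d,s)+s^2 .$$

This is clear if $\|\bar d\|_{2,0}\le s$. Otherwise it follows by taking $v=s\operatorname{sign}(d)\,\bar d/\|\bar d\|_{2,0}$ in the definition of $\omega$. The left side of (4) is therefore at most

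$$2|\langle d,D\rangle|+4\omega(d,s)+6s^2 .$$

Lemma 3 gives both versions of (4), and Lemma 2 gives the bound on $\|D\|_{2,0}$.

We record one more estimate for Appendix B. Let

$$\|d\|_N^2=\frac1N\sum_t\int d(a,Z_t)^2h(a,Z_t)\,d\mu(a).$$

Applying (17) with $b=1$ and $\beta=\|d\|$ gives

$$\big|\|d\|_N^2-\|d\|^2\big|\le2s\|d\|+s^2\le\|d\|^2/6+7s^2. \tag{18}$$

The conditional probability that one of these events fails, for some pair of candidates, is at most $\{M^2+2K(K-1)\}e^{-Ns^2}\le\alpha/m$. Integrating over the training sample and summing over the folds completes the proof. $\square$

## Appendix B

**Proof of Theorem 2.** We work on the event constructed in Appendix A, which includes (18). We write $s=s_\alpha$ and again assume that $s\le1$, so that $s^2\le\mathrm{Rem}_\alpha$. Let $d_k=\psi_k-\psi_{\tilde k}$. In this proof, $\|\cdot\|^2$ and $\|\cdot\|_N^2$ are also averaged over the folds, and we abbreviate $\hat R_k=\hat R(\hat\Psi_k)$ and $\mathcal E_k=\mathcal E(\hat\Psi_k)$.

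Define $e_k=|\hat R_k-\hat R_{\tilde k}-\mathcal E_k|$. Averaging (4) over the folds and using the Cauchy–Schwarz inequality gives, for a universal $C_1\ge1$,

$$e_k\le C_1(\Gamma_k+s^2),\qquad e_k\le C_1\big(\|d_k\|\sqrt{\mathrm{Rem}_\alpha}+\mathrm{Rem}_\alpha\big). \tag{19}$$

By the last part of Theorem 1, the second inequality also holds for the remainder (8), with $C_1$ depending on $\Lambda$. The proofs of (6) and (7) use only that inequality and (18).

*The selector.* Since $\hat R_{\hat k}\le\hat R_{\tilde k}$, we have $\mathcal E_{\hat k}\le e_{\hat k}$. Hence $\mathcal E_{\hat k}\le2e_{\hat k}-\mathcal E_{\hat k}$, and (5) follows from the first part of (19).

Let $x$ and $y$ be the square roots of the conditional risks of $\hat\Psi_{\hat k}$ and $\hat\Psi_{\tilde k}$. Then $\|d_{\hat k}\|\le x+y$, so

$$x^2-y^2\le C_1\{(x+y)\sqrt{\mathrm{Rem}_\alpha}+\mathrm{Rem}_\alpha\}.$$

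If $x+y>\sqrt{\mathrm{Rem}_\alpha}$, dividing by $x+y$ gives $x-y\le2C_1\sqrt{\mathrm{Rem}_\alpha}$. Otherwise $x\le\sqrt{\mathrm{Rem}_\alpha}$. This proves (6).

*The aggregate.* Let $\psi_{\hat\theta}=\sum_k\hat\theta_k\psi_k$ and

$$\Sigma=\tfrac12\sum_{j,k}\hat\theta_j\hat\theta_k\|\psi_j-\psi_k\|^2 .$$

Define $\Sigma_N$ in the same way with $\|\cdot\|_N$. Expanding the squares gives

$$\mathcal E(\hat\Psi_{\hat\theta})=\sum_k\hat\theta_k\mathcal E_k-\Sigma,\qquad\hat R(\hat\Psi_{\hat\theta})=\sum_k\hat\theta_k\hat R_k-\Sigma_N,$$

$$\sum_k\hat\theta_k\|d_k\|^2=\Sigma+\|\psi_{\hat\theta}-\psi_{\tilde k}\|^2 .$$

The last identity also holds with $\|\cdot\|_N$ and $\Sigma_N$.

The objective that defines $\hat\theta$ equals $\frac12\|\psi_\theta\|_N^2$ plus an affine function of $\theta$. First order optimality in the direction of the vertex $\tilde k$ therefore gives

$$\hat R_{\tilde k}\ge\sum_k\hat\theta_k\hat R_k-\tfrac12\Sigma_N+\tfrac12\|\psi_{\hat\theta}-\psi_{\tilde k}\|_N^2=\sum_k\hat\theta_k\hat R_k-\Sigma_N+\tfrac12\sum_k\hat\theta_k\|d_k\|_N^2 .$$

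Combining this with (18) and with $\Sigma\le\sum_k\hat\theta_k\|d_k\|^2$, we obtain

$$\mathcal E(\hat\Psi_{\hat\theta})\le\sum_k\hat\theta_ke_k+\Sigma_N-\Sigma-\tfrac12\sum_k\hat\theta_k\|d_k\|_N^2\le\sum_k\hat\theta_k\left(e_k-\tfrac14\|d_k\|^2\right)+7s^2 .$$

By (19), $e_k-\|d_k\|^2/4\le(C_1^2+C_1)\mathrm{Rem}_\alpha$. This proves (7). $\square$

**Proof of Corollary 1.** The procedure does not depend on $\alpha$. For $\alpha=e^{-x}$ we have $\Omega(s_\alpha)^2\le(1+x)\Omega(s_1)^2$, and the other term of the remainder does not depend on $\alpha$. By (7), the variable

$$\mathcal E(\hat\Psi_{\hat\theta})-C\,E_S\Omega_{p,q}(\epsilon_p,\delta_q)^2$$

exceeds $C(1+x)\Omega(s_1)^2$ with probability at most $e^{-x}$. Its mean is therefore at most $2C\Omega(s_1)^2$.

The same argument applies to the squared difference of the root risks in (6), and Minkowski's inequality then gives the bound for the selector. The argument is unchanged for the remainder (8). The limit follows because the ratio of risks is at least one. $\square$

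**Proof of Proposition 1.** The first two statements follow from $|uv|\le\min(|u|,|v|)$ and from Hölder's inequality.

For $v\in\mathcal B_2(s)$ we have $\int v^2/r_0\,d\nu\le s^2$. Split $v$ according to whether $r_0\le y$, and apply the conditional Cauchy–Schwarz inequality to the part with $r_0\le y$. This gives, for every $y>0$,

$$\Omega(s)\le s\,\operatorname{ess\,sup}\{\Pi(r_01\{r_0\le y\})\}^{1/2}+\|\Pi1\{r_0>y\}\| .$$

In case 1, let $y\to\infty$. In cases 2 and 4, the right side is at most $s\sqrt y+\nu(r_0>y)^{1/2}$. Take $y=s^{-2/(1+\gamma)}$ and $y=1/s$, respectively. In case 3, the right side is at most $s\{cy^{1-\gamma}/(1-\gamma)\}^{1/2}+cy^{-\gamma}$, and we take $y=s^{-2/(1+\gamma)}$. $\square$

## Appendix C

Truncating an estimator to $[0,1]$ cannot increase its regret, so we consider only estimators with values in $[0,1]$. Let $E_0$ denote expectation under the center of $\mathcal N$.

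The first lemma says that a shift of the regression by a product $uv$ can be hidden from any estimator.

**Lemma 4.** *For every library, every estimator $\check\psi$, and all $u\in\mathcal B_p(\epsilon)$ and $v\in\mathcal B_q(\delta)$,*

$$\sup_{\mathcal N}E\,\mathcal E_{\bar Q}(\check\psi)\ge E_0\,\mathcal E_{\bar Q_0\pm uv/16}(\check\psi)\qquad\text{for both signs.}$$

*Proof.* By moving signs into $v$, we may assume that $u\ge0$ and treat only the minus sign.

For each $w$ with $\int g_0u\,d\mu>0$, let $F(\cdot,w)$ be the distribution function whose density is proportional to $(g_0u)(\cdot,w)$. Where $g_0u>0$, let $\xi_i(a,w)$ be the $i$th Rademacher function evaluated at $F(a,w)$. Put $\xi_i=0$ elsewhere, and also for the remaining $w$.

By the probability integral transform, $\int\xi_ig_0u\,d\mu=0$ for each $w$. For the same reason, the $\xi_i$ are orthogonal and have equal norms under the measure $g_0u\,d\mu\,dQ_W$. Bessel's inequality, followed by approximation in $L_1$, gives

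$$\int\phi\,\xi_i\,d\mu\,dQ_W\to0\qquad\text{for every }\phi\in L_1(\mu\times Q_W). \tag{20}$$

Define

$$g^{(i)}=g_0(1+\xi_iu/2),\qquad\bar Q^{(i)}=\bar Q_0+v(\xi_i-u/2)/8 .$$

These models belong to $\mathcal N$. Where $\xi_i^2=1$ we have $(1+\xi_iu/2)(\xi_i-u/2)=\xi_i(1-u^2/4)$. The likelihood ratio of one observation with respect to the center is therefore $1+\xi_ib$ almost surely, where

$$b=\frac u2+\frac v8\Big(1-\frac{u^2}4\Big)\frac{Y-\bar Q_0}{\bar Q_0(1-\bar Q_0)}$$

is bounded and does not depend on $i$.

Write $E_i$ for expectation under the $i$th model, and let $T$ be a bounded statistic. Expand the product of the $n$ likelihood ratios in $E_iT$. In each term other than $E_0T$, integrate first over one observation that carries a factor $\xi_ib$. By (20) and dominated convergence, the term tends to zero. Thus $E_iT\to E_0T$.

Let $\bar Q^{(\infty)}=\bar Q_0-uv/16$. For each curve $\psi$,

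$$|\mathcal E_{\bar Q^{(i)}}(\psi)-\mathcal E_{\bar Q^{(\infty)}}(\psi)|\le\tfrac14\Big\{|\langle\psi,v\xi_i\rangle|+\max_k|\langle\psi_k,v\xi_i\rangle|\Big\},$$

which is bounded and tends to zero by (20). The likelihood ratios are bounded uniformly in $i$. Dominated convergence therefore gives

$$E_i|\mathcal E_{\bar Q^{(i)}}(\check\psi)-\mathcal E_{\bar Q^{(\infty)}}(\check\psi)|\to0.$$

Taking $T=\mathcal E_{\bar Q^{(\infty)}}(\check\psi)$ completes the proof. $\square$

**Proof of Theorem 3.** We use two elementary facts.

First, let $T_+$ and $T_-$ be non-negative statistics with $T_++T_-\ge c$. If two laws have total variation distance $\mathrm{TV}$, then $E_+T_++E_-T_-\ge c(1-\mathrm{TV})$.

Second, let two models share $Q_W$ and $g_0$, and let their regressions lie in $[1/8,7/8]$ and differ by $v/4$. Their Kullback–Leibler divergence is at most $\frac47P_0v^2$ per observation. By Pinsker's inequality, the laws of the sample satisfy

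$$\mathrm{TV}\le\sqrt{2nP_0v^2/7}. \tag{21}$$

*Part 1.* Let $\phi$ be a perturbation of the regression, and take any $j$ and $k$. Compare $\psi_j$ with $\psi_k$ under $\bar Q_0+\phi$, and with $\psi_{\tilde k}$ under $\bar Q_0-\phi$. The pseudo-risk is affine in the regression, so

$$\begin{aligned}\mathcal E_{\bar Q_0+\phi}(\psi_j)+\mathcal E_{\bar Q_0-\phi}(\psi_j)&\ge2R_0(\psi_j)-R_0(\psi_k)-R_0(\psi_{\tilde k})+2\langle d_k,\phi\rangle\\&\ge2\langle d_k,\phi\rangle-\mathcal E_{\bar Q_0}(\psi_k).\end{aligned} \tag{22}$$

The right side does not depend on $j$.

Take first $\phi=v/8$ with $v\in\mathcal B_2(n^{-1/2})$. Since $\|v\|_{q,0}\le n^{-1/q}\le\delta$, both models $(g_0,\bar Q_0\pm\phi)$ belong to $\mathcal N$. By (21), $\mathrm{TV}<3/5$. The maximal expected regret is therefore at least

$$\tfrac15\{\omega(d_k,n^{-1/2})/4-\mathcal E_{\bar Q_0}(\psi_k)\}_+ .$$

Take next $\phi=uv/16$ with $u\in\mathcal B_p(\epsilon)$ and $v\in\mathcal B_q(\delta)$. By Lemma 4 and (22), the maximal expected regret is at least

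$$\tfrac12\{\omega_{p,q}(d_k,\epsilon,\delta)/8-\mathcal E_{\bar Q_0}(\psi_k)\}_+ .$$

The larger of these two bounds gives part 1.

*Part 2.* Fix $v\in\mathcal B_2(s)$ and let $B=\lfloor\log_2K\rfloor$. Consider the two finite measures on the dose axis

$$I\mapsto P_0\{v^21_I(A)\}\qquad\text{and}\qquad I\mapsto\|1_I\Pi v\|^2 .$$

Neither has atoms. Lyapunov's convexity theorem states that the range of an atomless finite-dimensional vector measure is convex. Applied repeatedly, it gives a partition $I_1,\dots,I_B$ into sets of equal mass under both measures.

For $\varsigma\in\{-1,1\}^B$ put

$$\bar Q_\varsigma=\bar Q_0+\frac v8\sum_{i\le B}\varsigma_i1_{I_i}.$$

The models $(g_0,\bar Q_\varsigma)$ belong to $\mathcal N$, because $\|v\|_{q,0}\le s^{2/q}\le\delta$. Take the curves $\Pi\bar Q_\varsigma$ as the library, with repetitions if $2^B<K$. The regret under $\bar Q_\varsigma$ is then $\|\check\psi-\Pi\bar Q_\varsigma\|^2$.

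Consider two sign vectors that differ only in coordinate $i$. Since $ns^2/B\le2\log2$, (21) gives $\mathrm{TV}<2/3$. The two corresponding losses, restricted to $I_i$, have sum at least $2\|1_{I_i}\Pi v\|^2/64$. Averaging over $\varsigma$ and summing over $i$, as in Assouad's lemma, gives the lower bound $\|\Pi v\|^2/192$.

Next fix $u\in\mathcal B_p(\epsilon)$ and $v\in\mathcal B_q(\delta)$. Use the library formed by the two curves $\Pi(\bar Q_0\pm uv/16)$, with repetitions. For every curve, the two regrets in Lemma 4 have sum at least $2\|\Pi(uv)\|^2/256$. This gives the lower bound $\|\Pi(uv)\|^2/256$.

Choose the functions so that the suprema are nearly attained, and keep the library with the larger bound. This proves part 2. The conditions on $\delta$ were used only to ensure that $v\in\mathcal B_q(\delta)$, which proves the last sentence of the theorem. $\square$

**Proof of Corollary 2.** The lower bound is part 2 of Theorem 3. For the upper bound, apply Corollary 1 with $\hat Q_1=\bar Q_0$ and $\hat g_1=g_0$, redefined as one where $g_0=0$.

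Under every model in $\mathcal N$, the $L_p$ norms of functions of $(a,w)$ are within a factor of two of those at the center. The errors of the initial estimators are therefore at most $2\epsilon$ and $2\delta$, and the moduli are within universal factors of those at the center. Finally, $K\ge\max(2,\log n)$ implies $s_1^2\le C\log K/n$. $\square$

**Proof of Proposition 2.** Let $W$ be constant, and let $h$ be the uniform density on $[0,1]$. Put $t=n^{-1/2}$, $I=[0,1/2]$ and $I'=(1/2,1]$. Let $g_0=t$ on $I$ and $g_0=2-t$ on $I'$, and take $\hat g=g_0$ and $\hat Q=1/2$.

Divide $I$ into $n$ intervals $I_1,\dots,I_n$ of equal length, and put $b=\sqrt t/2$. The candidates are $1/2+\phi$, where $\phi$ is one of

$$\phi_0=0,\qquad\phi_1=t1_I+b1_{I'},\qquad\phi_{j,\pm}=\pm\tfrac121_{I_j}+b1_{I'}\quad(j\le n).$$

Their norms satisfy $\|\phi_1\|^2=t/8+t^2/2$ and $\|\phi_{j,\pm}\|^2=t/8+t^2/8$.

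*The targeted selector.* Every difference of candidates satisfies $|d|\le t1_I+b1_{I'}+1_{I_j}+1_{I_k}$ for some $j$ and $k$. For $v\in\mathcal B_2(s)$ we have $\int_I|v|\,d\mu\le s/\sqrt t$ and $\int_{I'}|v|\,d\mu\le s$. Hence

$$\omega(d,s)\le\tfrac32n^{-1/4}s+1/n .$$

Also $\omega_{p,q}=0$, because $\epsilon_p=0$ and $g_0>0$ on $[0,1]$. The first claim follows from (5) with $\alpha=1/n$.

*The A-IPTW selectors.* Consider the two regressions $\bar Q^{(0)}=1/2$ and $\bar Q^{(1)}=1/2+1_I/4$. Under $\bar Q^{(0)}$, every choice other than $\phi_0$ has regret at least $t/8$. Under $\bar Q^{(1)}$, every choice other than $\phi_1$ has regret at least $t/8-t^2/2$.

Relative to its value at $\phi_0$, the criterion (9) equals

$$\|\phi\|^2-\frac2n\sum_ir_i\phi(A_i)(Y_i-1/2).$$

For $\phi\ne\phi_0$, the observations in $I'$ contribute the common term $-\zeta$, where

$$\zeta=\frac{2b}n\sum_{A_i\in I'}r_i(Y_i-1/2).$$

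Given the doses, $\zeta$ is symmetric under both regressions.

Condition on the doses, whose law is the same in the two models. The probability that some $I_j$ contains two doses is at most $\binom n2n\{t/(2n)\}^2\le1/8$. The number of doses in $I$ is binomial with mean $\sqrt n/2$. So, with probability at least $7/8-o(1)$, no $I_j$ contains two doses and $I$ contains at most $0.6\sqrt n$ doses. On this event there are two cases.

*Case 1: some $A_i\in I$ has $|r_i|>\sqrt n/3$.* Let $I_j$ be the interval containing $A_i$. One of the candidates $\phi_{j,\pm}$ has criterion at most $t/8+t^2/8-t/6-\zeta$. For large $n$ this is negative when $\zeta\ge0$. Under $\bar Q^{(0)}$, the selector thus fails to choose $\phi_0$ with conditional probability at least $1/2$.

*Case 2: $|r_i|\le\sqrt n/3$ for all $A_i\in I$.* Under $\bar Q^{(1)}$, the variable

$$T=\frac{2t}n\sum_{A_i\in I}r_i(Y_i-1/2)$$

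has conditional mean at most $t/10$ and conditional variance at most $t^2/(15\sqrt n)$. By Chebyshev's inequality, $T<t/8$ and $\zeta\le0$ hold together with conditional probability at least $1/2-o(1)$, uniformly in the weights. The criterion of $\phi_1$ is then $t/8+t^2/2-T-\zeta>0$, so $\phi_1$ is not chosen.

The expected regrets under the two regressions therefore have sum at least $\{7/128-o(1)\}t$. For large $n$, one of them exceeds $t/40$. $\square$
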